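\documentclass[aps,pre,onecolumn,a4paper]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Sharp limits of cooperation under a generalized death-birth process with weak selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the generalized death-birth process, an updating player gives a weight $w$ to its own fitness. On transitive graphs this focal weight always hinders cooperation, and it makes cooperation unreachable beyond a tipping point. Here we determine the best threshold that can be achieved without transitivity. We consider the donation game with averaged payoffs under weak selection, with an arbitrary interaction graph, a connected undirected weighted dispersal graph, and no self-loops. We prove that cooperation requires $b/c>3(1+w)/(3+w)$, and that suitable dispersal graphs approach this bound on all large regular interaction graphs of fixed degree. If dispersal must follow the links of an unweighted square interaction lattice, the optimal threshold is $12(1+w)/(9-w)$, whereas transitive weights need at least $4(1+w)/(1-w)$. An arbitrarily small change of the dispersal weights already removes the tipping point on suitable large lattices. When the two graphs have different links, a common focal weight can even promote cooperation. The threshold then stays above 2, and it is at least 3 if cooperation was unreachable at $w=0$. Both constants are optimal. For pairwise comparison updating the optimal threshold is $3/2$, even if directed dispersal is allowed.
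\end{abstract}

\maketitle

\section{INTRODUCTION}

A cooperator pays a cost for the benefit of others, so its evolutionary success needs a supporting mechanism \cite{nowak06}. Population structure is one such mechanism, and evolutionary graph theory makes its effect measurable \cite{lieberman05}. Under weak selection, the effect is summarized by the benefit-to-cost ratio $(b/c)^*$ above which cooperation is favored. For death-birth updating on large regular graphs, this threshold is the degree $k$ \cite{ohtsuki06,chen13}. Games and strategy transmission may also take place on two different graphs. In homogeneous populations, a mismatch between the two raises the threshold \cite{ohtsuki07,taylor07}. Allen {\it et al.} \cite{allen17} expressed the threshold of an arbitrary structure through the meeting times of random walks. They also showed that it can approach 1 when strong pairwise ties govern both interaction and dispersal.

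The threshold is sensitive to the update rule. Wang and Szolnoki \cite{wang23} gave the updating player's own fitness a weight $w$ in the death-birth rule. For joint transitive graphs with $N$ nodes and interaction degree $k$, they obtained
\begin{equation}\label{source}
\left(\frac bc\right)^*=\frac{(1+w)N-2}{(1-w)Np^{(1,1)}-2},
\end{equation}
where $p^{(1,1)}\le 1/k$ measures the overlap of the two graphs. When positive, this threshold is at least $k(1+w)/(1-w)$. It increases with $w$ and diverges at a tipping point $w^\star<1$, beyond which no benefit is sufficient. A similar adverse effect of personal information appears in imitation dynamics \cite{xwang23}, and birth-death updating cannot favor cooperation on any isothermal graph \cite{allen19}.

Several ways around such obstacles are known. One may allow self-interaction \cite{wangzhu23}, give larger focal weights to players of larger degree \cite{xwang26}, or change how benefits are distributed and accumulated \cite{mcavoy20}. Closest to our constructions is the work of Chowdhury \cite{chowdhury26} on birth-death updating. There, unequal link weights create sites that are almost never replaced, followers align with these sites, and the threshold approaches 1. Under the generalized death-birth rule such protection is impossible, because all players update equally often under neutral drift. It is therefore unclear how much structure alone can do against a focal weight. Meeting times evaluate any given structure \cite{allen17,mcavoy21}, but to our knowledge the optimum over pairs of graphs has not been determined for any $w>0$.

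In this work we find this optimum. We keep the game, the averaged payoffs, the common focal weight, the absence of self-loops, and the weak selection of Ref.~\cite{wang23}. We give up transitivity, and with it the equality of the weighted degrees in the undirected dispersal graph. The infimum of the threshold becomes $3(1+w)/(3+w)$ at every interaction degree. If dispersal must use the links of an unweighted $k$-regular interaction graph, the infimum over such structures is $3k(1+w)/[3(k-1)+(k-5)w]$. We also show that the tipping point can be reversed, and we find the lowest thresholds compatible with a helpful focal weight. Each theorem is stated at the end of the calculation that proves it.

\section{MODEL}

\subsection{Joint graphs and random walks}\label{graphs}

An interaction graph $\mathcal G_I$ and a dispersal graph $\mathcal G_R$ are defined on the same $N\ge3$ nodes. The interaction graph is given by a matrix $A=(a_{ij})$ with nonnegative entries, unit row sums, and $a_{ii}=0$. It may be weighted or directed. When we call it $k$-regular, we mean that it is undirected and unweighted, with $a_{ij}=1/k$ on its links.

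The dispersal graph is connected and has nonnegative weights $e_{ij}=e_{ji}$ with $e_{ii}=0$. Directed dispersal is treated in Sec.~\ref{directed}. We write
\[
e_i=\sum_je_{ij},\qquad W=\sum_ie_i,\qquad p_{ij}=e_{ij}/e_i,\qquad v_i=e_i/W .
\]
The random walk $P=(p_{ij})$ has stationary distribution $v$. In Ref.~\cite{wang23}, all $e_i$ are equal. We describe the overlap of the two graphs by
\begin{equation}
\alpha=\min\{a_{ij}:e_{ij}>0\}.
\end{equation}
Some node has two dispersal neighbors, so $0\le\alpha\le1/2$. If $\mathcal G_I$ is $k$-regular and contains every link of $\mathcal G_R$, then $\alpha=1/k$.

Place two walkers at $i$ and $j$. In each step, let one of them, chosen by a fair coin, move according to $P$. The expected meeting times form a symmetric matrix $\tau$ with
\begin{equation}\label{meet}
\tau_{ii}=0,\qquad 2\tau_{ij}=2+(P\tau)_{ij}+(P\tau)_{ji}\quad(i\ne j).
\end{equation}
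This system has a unique solution for every stochastic matrix with a single closed class, since the walkers can then meet from every start. On the set of such matrices, $\tau$ and $v$ are therefore continuous functions of $P$.

\subsection{Payoffs on the interaction graph}

Let $x_i=1$ if player $i$ cooperates and $x_i=0$ if it defects. In the donation game with benefit $b>0$ and cost $c>0$, the averaged payoff is
\begin{equation}
f_i=-cx_i+b\sum_ja_{ij}x_j .
\end{equation}
The fitness is $F_i=1-\delta+\delta f_i$. Weak selection means that $\delta\to0$ while the graphs and $w$ stay fixed.

\subsection{Strategy updates on the dispersal graph}

In each step a uniformly chosen player $i$ updates. Following Ref.~\cite{wang23}, it copies player $j$ with probability
\begin{equation}\label{rule}
\frac{(1-w)p_{ij}F_j}{wF_i+(1-w)\sum_lp_{il}F_l},\qquad 0\le w<1,
\end{equation}
and keeps its strategy with the remaining probability. We denote by $\rho_C$ and $\rho_D$ the fixation probabilities of a single cooperator and a single defector, placed uniformly at random. Cooperation is favored if the derivative of $\rho_C-\rho_D$ at $\delta=0$ is positive.

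\section{Theoretical analysis}

\subsection{The condition for cooperation success}\label{condition}

We first derive the selection condition by the standard perturbation method \cite{chen13,allen17,mcavoy21}. Let $D=\diag(v)$ and $\Lambda=I-P$, and let $J$ be the all-ones matrix. The time reversal $P^*=D^{-1}P^\top D$ equals $P$ for undirected dispersal, but we keep the distinction for later use.

The expected one-step change of $\sum_iv_ix_i$ vanishes at $\delta=0$. By Eq.~\eqref{rule}, its derivative at $\delta=0$ is
\begin{equation}\label{drift}
\frac{1-w}{N}\sum_{i,j}v_ip_{ij}(x_j-x_i)\big[f_j-wf_i-(1-w)(Pf)_i\big]
=\frac{1-w}{N}\sum_iv_i(M_wx)_if_i,
\end{equation}
where
\[
M_w=(1-w)(I-P^*P)+w(2I-P-P^*).
\]
The expected changes add up over time to $\rho_C-1/N$. The expected number of visits to each transient state is smooth in $\delta$. Hence the first-order term of $\rho_C$ is the time sum of Eq.~\eqref{drift} under neutral drift.

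Under neutral drift every $x_i(t)$ has mean $1/N$. If $u_{ij}(t)$ is the probability that $x_i(t)\neq x_j(t)$, then $x_ix_j$ has mean $1/N-u_{ij}/2$. For $i\ne j$ we have $u_{ij}(0)=2/N$ and
\[
u_{ij}(t+1)-u_{ij}(t)=\frac{1-w}{N}\big[(Pu)_{ij}+(Pu)_{ji}-2u_{ij}\big](t).
\]
Summing over $t$ and comparing with Eq.~\eqref{meet} gives $\tau_{ij}=(1-w)\sum_tu_{ij}(t)$. In particular, $\tau$ obeys the triangle inequality,
\begin{equation}\label{triangle}
\Delta_i(l,m):=\tau_{il}+\tau_{im}-\tau_{lm}\ge0 .
\end{equation}
The rows of $M_w$ sum to zero, so we obtain
\begin{gather}
\rho_C=\frac1N+\frac{\delta}{2N}\big[b\,\mathcal B(w)-c\,\mathcal C(w)\big]+\mathcal O(\delta^2),\\
\mathcal B(w)=-\sum_{i,j}v_ia_{ij}(M_w\tau)_{ij},\qquad \mathcal C(w)=-\sum_iv_i(M_w\tau)_{ii}.\label{BC}
\end{gather}
Exchanging the strategies shows that $\rho_D$ has the opposite first-order term.

We set $\kappa(w)=\mathcal B(w)/\mathcal C(w)$, where the denominator is shown below to be positive. If $\kappa(w)>0$, cooperation is favored exactly when $b/c>(b/c)^*=1/\kappa(w)$. If $\kappa(w)\le0$, we call cooperation \emph{unreachable}. We write $(b/c)^*$ only in the reachable case.

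The value $\kappa(1)$ also has a meaning. Under pairwise comparison \cite{szabo98}, player $i$ selects $j$ with probability $p_{ij}$ and copies it with probability $1/(1+e^{-\delta(f_j-f_i)})$. The neutral process is that of $w=1/2$, and Eq.~\eqref{drift} is replaced by $\sum_iv_i(M_1x)_if_i/(4N)$. The same calculation then gives the condition $b\kappa(1)>c$. From now on, $w=1$ stands for pairwise comparison.

To simplify Eq.~\eqref{BC}, we use the remeeting times $\theta_i=1+(P\tau)_{ii}$ of Ref.~\cite{allen17}, with $\Theta=\diag(\theta)$ and $T=\sum_iv_i\theta_i$. We also put $K=P\tau-\tau$. Equation~\eqref{meet} becomes
\begin{equation}\label{lyap}
K+K^\top=-\Lambda\tau-\tau\Lambda^\top=2\Theta-2J .
\end{equation}
Let $U$ be a stochastic matrix commuting with $P$. Multiplying Eq.~\eqref{lyap} by $DU$, taking the trace, and using $\Lambda^\top D=D(I-P^*)$ gives
\begin{equation}\label{trace}
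-\tr(DM_1U\tau)=2\sum_iv_i\theta_iU_{ii}-2 .
\end{equation}
For $m=1,2$, define
\[
t_m=\sum_iv_i(P^m\tau)_{ii},\qquad B_m=\sum_{i,j}v_ia_{ij}(P^m\tau-\tau)_{ij}.
\]
By definition, $t_1=T-1$. For undirected dispersal, Eq.~\eqref{trace} with $U=P$ gives $t_2=T-2$. This is positive because some two-step walk has distinct ends. Therefore
\begin{equation}\label{kappa}
\kappa(w)=\frac{(1-w)B_2+2wB_1}{(1-w)t_2+2wt_1}=\frac{(1-w)B_2+2wB_1}{(1+w)T-2}.
\end{equation}
Thus $\kappa(w)$ is a weighted average of $\kappa(0)=B_2/t_2$ and $\kappa(1)=B_1/t_1$, and the weight of the latter increases strictly with $w$. We say that the focal weight \emph{promotes} cooperation if $\kappa(1)>\kappa(0)$.

Equation~\eqref{lyap} shows where the tipping point comes from. If $v_ia_{ij}=v_ja_{ji}$ for all $i,j$, then
\[
B_1=\frac12\sum_{i,j}v_ia_{ij}(K_{ij}+K_{ji})=-1 .
\]
Cooperation is then either always unreachable, or hindered by $w$ and lost at $w^\star=B_2/(B_2+2)$. This covers $A=P$, and it covers regular interaction graphs with equal $e_i$. Any escape from the tipping point has to break this balance.

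\subsection{A lower bound on the threshold}

We bound the two quantities $B_2$ and $3B_1-B_2$. Both bounds use the following consequence of stationarity:
\begin{equation}\label{pathsum}
\sum_{i,j,m}v_ip_{ij}p_{jm}\Delta_i(j,m)=t_1+t_2-t_1=t_2 .
\end{equation}
The definitions of $t_2$ and $B_2$ give
\begin{equation}\label{first}
t_2-B_2=\sum_{i,j,l,m}v_ia_{ij}p_{il}p_{lm}\Delta_i(j,m)\ge\alpha t_2 .
\end{equation}
For the inequality we dropped the nonnegative terms with $l\ne j$, and used $a_{ij}p_{ij}\ge\alpha p_{ij}$ and Eq.~\eqref{pathsum}.

The second bound reflects that a donor updates no faster than its recipient. By Eq.~\eqref{lyap} and $\Lambda J=0$,
\[
K\Lambda^\top=-\Lambda\tau\Lambda^\top=\Lambda K^\top=2\Lambda\Theta-\Lambda K .
\]
Rearranging, we get
\begin{equation}\label{key}
3(P\tau-\tau)-(P^2\tau-\tau)=(2I-P)K=KP^\top+2\Lambda\Theta .
\end{equation}
For $j\ne i$, the $(i,j)$ entry on the right is $\sum_mp_{jm}K_{im}-2p_{ij}\theta_j$. Moreover, $K_{ii}-K_{im}=\sum_lp_{il}\Delta_i(l,m)$ and $\sum_iv_iK_{ii}=t_1$. Since $a_{ii}=0$, averaging Eq.~\eqref{key} with the weights $v_ia_{ij}$ yields
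\begin{equation}\label{second}
t_1-(3B_1-B_2)=\sum_{i,j,l,m}v_ia_{ij}p_{jm}p_{il}\Delta_i(l,m)+2\sum_{i,j}v_ia_{ij}p_{ij}\theta_j
\ge\alpha(t_2+2T).
\end{equation}
In the first sum we again kept only $l=j$.

Now write $\mathcal B(w)=(1-w/3)B_2+(2w/3)(3B_1-B_2)$. Equations~\eqref{first} and \eqref{second} give
\begin{equation}\label{gamma}
\mathcal B(w)\le\gamma T-2+2\alpha\Big(1+\frac w3\Big),\qquad
\gamma:=1+\frac w3-\alpha\Big(1+\frac{5w}{3}\Big).
\end{equation}
Together with $\mathcal C(w)=(1+w)T-2$, this implies
\[
\gamma\,\mathcal C(w)-(1+w)\mathcal B(w)\ge\frac{2w}{3}\big[2+\alpha(1-w)\big]\ge0 .
\]
Hence $\kappa(w)\le\gamma/(1+w)$, which is our main bound.

\begin{theorem}\label{thm:lower}
Consider any pair of graphs as in Sec.~\ref{graphs} and any $w\in[0,1]$. If cooperation is reachable, then
\begin{equation}\label{bound}
\left(\frac bc\right)^*\ge\frac{3(1+w)}{3+w-\alpha(3+5w)}\ge\frac{3(1+w)}{3+w}.
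\end{equation}
In particular, if $\mathcal G_I$ is $k$-regular and contains every link of $\mathcal G_R$, then
\begin{equation}\label{boundk}
\left(\frac bc\right)^*\ge\frac{3k(1+w)}{3(k-1)+(k-5)w}.
\end{equation}
\end{theorem}

For $k=2$, Eq.~\eqref{boundk} reads $2(1+w)/(1-w)$. On a ring, therefore, no reweighting beats the large-population value of Eq.~\eqref{source}. For every $k\ge3$, the bound remains finite at $w=1$.

\subsection{Limits of a helpful focal weight}

Equation~\eqref{second} also connects the two ends of the curve $\kappa(w)$. Dividing it by $t_1$ gives
\begin{equation}\label{ends}
3\kappa(1)\le1+\frac{t_2}{t_1}\,\kappa(0),\qquad 0<\frac{t_2}{t_1}<1 .
\end{equation}
If $\kappa(0)\le0$, then $\kappa(1)\le1/3$. If $0<\kappa(0)<\kappa(1)$, then $3\kappa(1)<1+\kappa(1)$, so $\kappa(1)<1/2$. Since $\kappa(w)$ lies between its end values, we obtain the following.

\begin{theorem}\label{thm:help}
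Consider any pair of graphs as in Sec.~\ref{graphs}, and any $w\in[0,1]$ at which cooperation is reachable.
\begin{enumerate}
\item[(a)] If the focal weight promotes cooperation, then $(b/c)^*>2$.
\item[(b)] If cooperation is unreachable under the classic rule $w=0$, then $(b/c)^*\ge3$.
\end{enumerate}
\end{theorem}

\section{Optimal structures}

We now show that neither theorem can be improved. In all examples, a core of players decides the fate of the population. Donations to the core come from followers, who copy the core but are almost never copied. A cooperator in the core then receives a delayed copy of its own donation. The use of aligned followers is shared with Ref.~\cite{chowdhury26}. Here, however, the core updates as often as the followers, so the delay cannot be removed.

\subsection{Cores and followers}\label{cores}

Let $\mathcal G_I$ be any $k$-regular graph with $N\ge n(k^2+1)$. A ball of radius two has at most $k^2+1$ nodes. We can therefore choose greedily a set $S$ of $n$ nodes that are pairwise nonadjacent and have no common neighbors. On $S$ we place a connected weighted dispersal graph, the \emph{core}, and choose a stochastic matrix $\Phi$. Each interaction neighbor of $i\in S$ is joined to each $m\in S$ by a dispersal link of weight $\epsilon\Phi_{im}$. Every remaining node is joined to one core node with weight $\epsilon$.

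As $\epsilon\to0$, the transition matrix converges to one whose only closed class is $S$. By continuity, $t_m$ and $B_m$ converge to their values for this matrix, to which only the terms $i\in S$ contribute. In the rest of this section, $P$, $D$, $\tau$, $\Lambda$, and $K$ refer to the core, and $t_m$, $B_m$ denote the limits. Define the stochastic matrix
\begin{equation}\label{Q}
Q=(2I-P)^{-1}=\sum_{m\ge0}2^{-m-1}P^m .
\end{equation}
Let $j$ be an interaction neighbor of $i\in S$. By Eq.~\eqref{meet}, the vector $y=(\tau_{lj})_{l\in S}$ satisfies $[(2I-P)y]_l=2+(\tau\Phi^\top)_{li}$. Hence $y_l=2+(Q\tau\Phi^\top)_{li}$, and
\begin{equation}\label{follow}
B_m=\tr\big[D(P^m-I)Q\tau\Phi^\top\big].
\end{equation}

Suppose that the core is transitive. Then $P$ is symmetric, and the pseudoinverse $G$ of $\Lambda$ has a constant diagonal $g_0$. Because $\Lambda G=I-J/n$, the matrix $n(g_0J-G)$ solves Eq.~\eqref{meet}. It follows that $K=nI-J$ and $T=n$, and Eq.~\eqref{follow} becomes
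\begin{equation}\label{transcore}
B_1=\tr(Q\Phi^\top)-1,\qquad B_2=\tr\big[(I+P)Q\Phi^\top\big]-2 .
\end{equation}

\subsection{Attaining the lower bound}

Take as the core a ring of even length $n\ge4$ with alternating weights $1$ and $\eta$. This core is transitive. Let $\Phi=I$ and $q=Q_{ii}$. Since $(I+P)Q=3Q-I$, Eq.~\eqref{transcore} gives
\begin{equation}\label{ringfollow}
\mathcal B(w)=n\big[(3-w)q-(1-w)\big]-2 .
\end{equation}
As $\eta\to0$, the matrix $P$ tends to a perfect matching, for which $Q=(2I+P)/3$. Thus $q\to2/3$ and $\mathcal B(w)\to(1+w/3)n-2$. This equals $\gamma n-2$ with $\alpha=0$.

Next, we require dispersal to use exactly the links of $\mathcal G_I$. Assume that $\mathcal G_I$ is connected and $k$-regular, and that it contains an induced cycle of length $n$ on which no outside node has two neighbors. We give this cycle the alternating weights $1$ and $\eta$. Every other link $\{j,l\}$ gets the weight $\epsilon^{d_j+d_l}$, where $d_j$ is the distance of $j$ from the cycle. As $\epsilon\to0$, an outside walker steps only toward the cycle, which is again the only closed class.

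Each core node now has $k-2$ followers, and each of them contributes Eq.~\eqref{ringfollow} with weight $1/k$. It also has two neighbors $j$ on the cycle. For these, $K_{ij}=-1$ and $[(I+P)K]_{ij}=np_{ij}-2$, and the two values $p_{ij}$ sum to 1. Letting $\eta\to0$, we find
\[
\mathcal B(w)\to\frac{(1-w)n-4}{k}+\frac{k-2}{k}\Big[\Big(1+\frac w3\Big)n-2\Big]=\gamma n-2,
\]
now with $\alpha=1/k$. In both cases, taking $\epsilon$ small enough for each $\eta$ gives a sequence of connected dispersal graphs.

\begin{theorem}\label{thm:sharp}
Let $n\ge4$ be even, let $\mathcal G_I$ be $k$-regular, and assume one of the following.
\begin{enumerate}
\item[(a)] $N\ge n(k^2+1)$. In this case put $\alpha=0$.
\item[(b)] $\mathcal G_I$ is connected and has an induced $n$-cycle on which no outside node has two neighbors. In this case put $\alpha=1/k$.
\end{enumerate}
Then there is a sequence of dispersal graphs, having exactly the links of $\mathcal G_I$ in case (b), along which
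\begin{equation}\label{attain}
\kappa(w)\to\frac{\gamma n-2}{(1+w)n-2}
\end{equation}
uniformly in $w\in[0,1]$, with $\gamma$ as in Eq.~\eqref{gamma}.
\end{theorem}

Letting $n\to\infty$ in case (a) shows that $3(1+w)/(3+w)$ is the exact infimum at every degree. Case (b) applies to the Cartesian product of an $n$-cycle and a complete graph on $k-1$ nodes, so Eq.~\eqref{boundk} is optimal for every $k\ge2$. The same structures work for all $w$ simultaneously.

Case (b) also applies to the periodic $L\times L$ square lattice with even $L\ge4$, where the cycle is one row. The optimal threshold on square lattices is therefore $12(1+w)/(9-w)$, which never exceeds 3. Table~\ref{tab} compares the results at the parameters used in Ref.~\cite{wang23}.

\begin{table}[h]
\caption{Thresholds $(b/c)^*$ on the periodic square lattice. The entries are values of the closed formulas. The reweighted rows are limits along the sequence of Theorem~\ref{thm:sharp}(b).}\label{tab}
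\begin{ruledtabular}
\begin{tabular}{lcccc}
 & $w=0$ & $w=0.4$ & $w=0.6$ & $w=0.8$\\ \hline
$L=6$, transitive, Eq.~\eqref{source} & 4.86 & 14.24 & 34.75 & unreachable\\
$L=6$, reweighted, Eq.~\eqref{attain} & 1.60 & 2.78 & 3.45 & 4.19\\
$L=20$, transitive, Eq.~\eqref{source} & 4.06 & 9.62 & 16.79 & 39.89\\
$L=20$, reweighted, Eq.~\eqref{attain} & 1.38 & 2.11 & 2.50 & 2.91\\
Lower bound, Eq.~\eqref{boundk} & 1.33 & 1.95 & 2.29 & 2.63
\end{tabular}
\end{ruledtabular}
\end{table}

\subsection{Reversing the tipping point}

We return to the construction of Sec.~\ref{cores}. Let the core consist of $r\ge2$ pairs of twins, with unit links between all nodes that are not twins. Let $\Sigma$ be the permutation matrix that exchanges twins, and put
\[
\Phi=\frac{1+\beta}{2}I+\frac{1-\beta}{2}\Sigma,\qquad -1\le\beta\le1 .
\]
On vectors with $\Sigma y=-y$, a space of dimension $r$, we have $P=0$ and $\Phi=\beta I$. On vectors with $\Sigma y=y$ we have $\Phi=I$, and $P$ has the eigenvalue $1$ once and $-1/(r-1)$ with multiplicity $r-1$. With $\xi=(r-1)/(2r-1)$, Eq.~\eqref{transcore} gives
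\begin{equation}
\kappa(0)=\frac{(r-2)\xi+r\beta/2}{2r-2},\qquad
\kappa(1)=\frac{(r-1)\xi+r\beta/2}{2r-1}.
\end{equation}
Both are averages of $\xi$ and $\beta/2$, and $\kappa(1)$ gives more weight to $\xi$. The focal weight therefore promotes cooperation whenever $\beta<2\xi$. For large $r$ and $\beta$ slightly below $2\xi$, both values are arbitrarily close to $1/2$. These properties persist for small $\epsilon>0$.

For $r=2$ we have $\mathcal B(w)=(1+w)\beta+2w/3$. Given $w_0\in(0,1)$, the choice $\beta_0=-2w_0/(3+3w_0)$ yields
\begin{equation}
\left(\frac bc\right)^*=\frac{3(1+w_0)(1+2w)}{w-w_0}\qquad(w>w_0),
\end{equation}
while cooperation is unreachable for $w\le w_0$. This reversed tipping point can be kept exactly at $w_0$ for $\epsilon>0$. Take a closed interval of negative $\beta$ with $\beta_0$ in its interior. For small $\epsilon$, continuity gives $\mathcal B(0)<0$ throughout the interval and opposite signs of $\mathcal B(w_0)$ at its ends. Some $\beta$ in it therefore has $\mathcal B(w_0)=0$. Since $\mathcal B$ is affine in $w$, it is then positive exactly for $w>w_0$.

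To approach the constant 3, take a core with three nodes and the two links $e_{01}=1$ and $e_{02}=s$, where $0<s<1$. Let the nonzero entries of $\Phi$ be
\[
\Phi_{00}=1,\qquad\Phi_{11}=1-s,\qquad\Phi_{12}=s,\qquad\Phi_{21}=1 .
\]
Put $d=(0,1,-1)^\top$ and $\omega=v_1(P^2)_{12}>0$. A two-step walk with distinct ends joins nodes 1 and 2, so $D(P^2-I)=-\omega dd^\top$ and $t_2=2\omega\tau_{12}$. From $d^\top P=0$ we get $d^\top Q=d^\top/2$. Also, $\Phi^\top d=-sd$ and $d^\top\tau d=-2\tau_{12}$. Equation~\eqref{follow} gives
\[
B_2=-\omega\,d^\top Q\tau\Phi^\top d=-\omega s\tau_{12},\qquad\text{so}\qquad\kappa(0)=-\frac s2<0 .
\]
As $s\to0$, continuity shows that $t_m$ and $B_m$ converge to their values for a two-node core with $\Phi=I$. By Eq.~\eqref{transcore}, these are $t_1=1$, $B_1=1/3$, and $t_2=B_2=0$. Hence $\kappa(w)\to1/3$ uniformly on $[\zeta,1]$ for every $\zeta>0$. Choosing first $s$ and then $\epsilon$ small completes the proof of the following.

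\begin{theorem}\label{thm:reverse}
Fix $k\ge1$ and $\zeta,w_0\in(0,1)$. For every sufficiently large $k$-regular interaction graph, each of the following holds for some connected undirected weighted dispersal graph.
\begin{enumerate}
\item[(a)] The focal weight promotes cooperation, and $(b/c)^*<2+\zeta$ for all $w\in[0,1]$.
\item[(b)] Cooperation is reachable exactly when $w>w_0$.
\item[(c)] Cooperation is unreachable at $w=0$, but $(b/c)^*<3+\zeta$ for all $w\in[\zeta,1]$.
\end{enumerate}
In particular, both constants in Theorem~\ref{thm:help} are optimal.
\end{theorem}

\section{Extension to other graphs and games}

\subsection{Almost uniform weights}

The optimal structures use very unequal weights. We now show that these are not needed to remove the tipping point. Consider the periodic square lattice with $L$ divisible by 5. Call the site $(y_1,y_2)$ a \emph{hub} if $y_1+2y_2\equiv0\pmod5$. There are $n=N/5$ hubs, no two are adjacent, and every other site has exactly one hub neighbor. We give dispersal weight $1+h$ to the links at hubs and weight 1 to all other lattice links, where
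\begin{equation}\label{range}
0<h\le1/2,\qquad N\ge4000/h^2 .
\end{equation}
Translations and quarter turns make all hubs equivalent, and likewise all other sites and all hub links. Thus $v_i$ takes two values $v_H>v_O$, on hubs and other sites respectively. Similarly, $z_i=v_i\theta_i$ takes two values $z_H$ and $z_O$. Multiplying Eq.~\eqref{lyap} by $v^\top$ on the left and $v$ on the right gives $\sum_iv_iz_i=1$.

We work with the symmetric matrices $\tilde P=D^{1/2}PD^{-1/2}$, $\tilde\Lambda=I-\tilde P$, and $\tilde\tau=D^{1/2}\tau D^{1/2}$. Let $\psi=(\sqrt{v_i})$, which spans the kernel of $\tilde\Lambda$. Equation~\eqref{lyap} reads
\begin{equation}\label{symlyap}
\tilde\Lambda\tilde\tau+\tilde\tau\tilde\Lambda=2\psi\psi^\top-2\diag(z).
\end{equation}

First, we bound $g=z_H-z_O$ from below. Let $i$ be a hub and $j$ a neighbor of it. Let $d$ have the entries $v_i^{-1/2}$ at $i$, $-v_j^{-1/2}$ at $j$, and zero elsewhere. The vector $y_t=e^{-t\tilde\Lambda}d$ is orthogonal to $\psi$ and tends to zero. Integrating the derivative of $y_t^\top\tilde\tau y_t$ with the help of Eq.~\eqref{symlyap} gives
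\begin{equation}\label{resist}
2\tau_{ij}=-d^\top\tilde\tau d=2\int_0^\infty y_t^\top\diag(z)\,y_t\,dt\ge z_{\min}\,d^\top\tilde\Lambda^{+}d=z_{\min}WR .
\end{equation}
Here $\tilde\Lambda^+$ is the pseudoinverse, and $R$ is the effective resistance between $i$ and $j$ when the dispersal weights are conductances. Put $\varrho=(1+h)R$. Since $z_H=v_H(1+\tau_{ij})$ and $v_HW=4(1+h)$, Eq.~\eqref{resist} gives $z_H>2\varrho z_{\min}$.

The number $\varrho$ is the effective resistance when hub links have resistance 1 and the other links have resistance $1+h$. It equals the energy of the unit current from $i$ to $j$. In this current the direct link carries $\varrho$, and the three other links at $j$ carry $1-\varrho$ in total. On the lattice with unit resistances, every unit flow between neighbors has energy at least $(N-1)/(2N)$, by Thomson's principle and Foster's theorem \cite{lyons16}. Therefore
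\[
\varrho\ge\frac{N-1}{2N}+\frac h3(1-\varrho)^2 .
\]
Either $\varrho\ge3/5$, or this gives $2\varrho\ge1-1/N+8h/75$. By Eq.~\eqref{range}, $2\varrho\ge1+h/10$ in both cases. It follows that $z_{\min}=z_O$ and $z_H>(1+h/10)z_O$. The relation $\sum_iv_iz_i=1$ now gives $z_H\ge1$. As $v$ and $z$ are ordered alike, it also gives $T=\sum_iz_i\le N$. In summary,
\begin{equation}\label{gap}
g\ge h/11,\qquad \max\{n,gn\}\le nz_H\le T\le N .
\end{equation}

Second, we bound $B_1$. By Eq.~\eqref{lyap}, $K=\Theta-J+\Omega$ with $\Omega=(K-K^\top)/2$. In $B_1=-1+\sum_{i,j}v_ia_{ij}\Omega_{ij}$, the two directions of a link without a hub cancel. Since $a_{ij}=p_{ij}$ when $i$ is a hub,
\begin{equation}\label{B1X}
B_1=-1+\Big(1-\frac{v_O}{v_H}\Big)X,\qquad X=\sum_{i\ \mathrm{hub}}\sum_jv_ip_{ij}\Omega_{ij}=\tr(\Pi\tilde\Omega\tilde P).
\end{equation}
Here $\Pi$ projects onto the hub coordinates, and $\tilde\Omega=D^{1/2}\Omega D^{1/2}=(\tilde\tau\tilde\Lambda-\tilde\Lambda\tilde\tau)/2$. We pass to an orthonormal eigenbasis of $\tilde\Lambda$, with eigenvalues $\ell_\mu\in[0,2]$. Because $\diag(z)=z_OI+g\Pi$, Eq.~\eqref{symlyap} gives
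\begin{equation}\label{omega}
\tilde\Omega_{\mu\mu}=0,\qquad\tilde\Omega_{\mu\nu}=g\,\frac{\ell_\mu-\ell_\nu}{\ell_\mu+\ell_\nu}\,\Pi_{\mu\nu}\quad(\mu\ne\nu).
\end{equation}
Let $\|\cdot\|$ be the Frobenius norm. Symmetrizing in $\mu$ and $\nu$, we get
\[
X=\frac g2\sum_{\mu\ne\nu}\frac{(\ell_\mu-\ell_\nu)^2}{\ell_\mu+\ell_\nu}\Pi_{\mu\nu}^2
\ge\frac g8\|\tilde P\Pi-\Pi\tilde P\|^2=\frac g4\sum_{i\ \mathrm{hub}}\sum_jp_{ij}p_{ji}\ge\frac{gn}{16}.
\]
Furthermore, $1-v_O/v_H=3h/(4+4h)\ge h/2$. Equations~\eqref{range}, \eqref{gap}, and \eqref{B1X} then give
\[
B_1\ge\frac{h^2N}{1760}-1\ge\frac{h^2N}{4000}.
\]

Third, we compare $B_2$ with $B_1$. Put $\tilde A=D^{1/2}AD^{-1/2}$. Since $\tr(\tilde P^2\tilde\Omega)=0$,
\[
B_2-B_1=\sum_{i,j}v_ia_{ij}(PK)_{ij}=\frac T4-1+\tr\big[(\tilde A-\tilde P)^\top\tilde P\tilde\Omega\big].
\]
The hub rows of $A-P$ vanish. In each of the other $4n$ rows, the nonzero entries are $(1,1,1,-3)$ times $h/(16+4h)\le1/36$, and $v_i/v_j\le1$. Hence $\|\tilde A-\tilde P\|^2\le n/27$. Equation~\eqref{omega} gives $\|\tilde P\tilde\Omega\|\le\|\tilde\Omega\|\le g\sqrt n$. The last trace is therefore at most $gn/5\le T/5$ in absolute value, and $B_2-B_1\ge T/20-1>0$. By Eq.~\eqref{kappa}, $\kappa(w)\ge B_1/T\ge h^2/4000$.

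\begin{theorem}\label{thm:small}
Let $0<h\le1/2$, and let $\mathcal G_I$ be the periodic square lattice with $L$ divisible by 5 and $L^2\ge4000/h^2$. Its links can be given dispersal weights $1$ and $1+h$ so that cooperation is reachable for every $w\in[0,1]$, with $(b/c)^*\le4000/h^2$.
\end{theorem}

The constant 4000 is not optimized.

\subsection{Unweighted dispersal}

A low threshold is also possible without any weights. Keep the square interaction lattice and its $n$ hubs. Let $\mathcal G_R$ consist of the lattice links at the hubs and a complete graph on the hubs. Every other site is then a leaf.

Let $\tau_1$, $\tau_2$, and $\tau_3$ be the meeting times of a hub with another hub, another hub's leaf, and its own leaf. Two leaves have meeting time $1+\tau_3$ if they share a hub, and $1+\tau_2$ otherwise. Equation~\eqref{meet} reduces to
\[
5\tau_1=n+3+4\tau_2,\qquad
2\tau_2=2+\tau_1+\frac{(n+2)\tau_2+\tau_3+4}{n+3},\qquad
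2\tau_3=2+\frac{(n-1)\tau_2+3\tau_3+3}{n+3}.
\]
After division by $n$, this system has a nonsingular limit, which gives $(\tau_1,\tau_2,\tau_3)/n\to(1,1,1/2)$. The leaves have total stationary weight $4/(n+7)$. A walk of one or two steps from a hub ends at another hub with probability $1-\mathcal O(1/n)$. Thus $t_m=\tau_1+\mathcal O(1)$ and $B_m=\tau_2-\tau_3+\mathcal O(1)$ for $m=1,2$. Consequently, $(b/c)^*\to2$ as $L\to\infty$, uniformly in $w\in[0,1]$.

\subsection{Directed dispersal}\label{directed}

Directed links can help cooperation in other settings \cite{su22}, so we check whether they break the barrier $3/2$. Let $P$ be any irreducible stochastic matrix with zero diagonal and stationary distribution $v$. Equations~\eqref{drift}--\eqref{trace} and $t_1=T-1$ remain valid. We have $\mathcal C(1)=2t_1$, and Eq.~\eqref{triangle} gives
\begin{equation}\label{dir0}
\mathcal B(0)\le\mathcal C(0)=\sum_{l,i,m}v_lp_{li}p_{lm}\tau_{im}\le2t_1=\mathcal C(1).
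\end{equation}

Define $Q$ by Eq.~\eqref{Q}, now for the whole graph. Equation~\eqref{lyap} is equivalent to $\tau=Q\tau P^\top+2J-2Q\Theta$. Also, $M_1Q=I-Y$, where $Y=P^*Q$ is stochastic. Hence
\[
-M_1\tau=(Y-I)\tau P^\top+2(I-Y)\Theta .
\]
The last term is nonpositive off the diagonal, and $[(Y-I)\tau]_{im}\le(Y\tau)_{ii}$ by Eq.~\eqref{triangle}. Using Eq.~\eqref{trace} with $U=Q$, we obtain
\[
\mathcal B(1)\le\sum_iv_i(Y\tau)_{ii}=-\tr(DM_1Q\tau)=2\sum_iv_i\theta_iQ_{ii}-2 .
\]
Let $r_i$ be the first return time of the walk to $i$. There are no self-loops, so $r_i\ge2$. Summing over successive returns gives $Q_{ii}=\frac12(1-\mathbb E\,2^{-r_i})^{-1}\le2/3$. Therefore $\mathcal B(1)\le\frac43T-2<\frac23\mathcal C(1)$. For $w>0$, this and Eq.~\eqref{dir0} give
\[
\mathcal C(w)-\mathcal B(w)>\frac w3\,\mathcal C(1)\ge\frac w3\,\mathcal C(w)>0 .
\]

\begin{theorem}\label{thm:directed}
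Let the interaction and dispersal graphs be directed and weighted, without self-loops, and let the latter be strongly connected. If $0<w\le1$ and cooperation is reachable, then $(b/c)^*>3/(3-w)$. In particular, pairwise comparison requires $b/c>3/2$, and this constant is optimal by Theorem~\ref{thm:sharp}(a).
\end{theorem}

\subsection{General two-player games}

Finally, let the payoffs $u_{CC}$, $u_{CD}$, $u_{DC}$, and $u_{DD}$ be arbitrary, and let dispersal be undirected again. The payoff of $i$ against $j$ can be written as $u_{DD}-cx_i+bx_j+s(x_i-x_j)^2$ for some $s$, with $b-c=u_{CC}-u_{DD}$ and $b+c=u_{DC}-u_{CD}$. The quadratic term is unchanged when the strategies are exchanged, so it contributes equally to $\rho_C$ and $\rho_D$ at first order. The condition is again $b\kappa>c$.

For $w>0$ we have $\kappa<1$, and the condition takes the form $\sigma u_{CC}+u_{CD}>u_{DC}+\sigma u_{DD}$ of Tarnita {\it et al.} \cite{tarnita09}, with $\sigma=(1+\kappa)/(1-\kappa)$. Theorems~\ref{thm:lower} and \ref{thm:sharp} give the exact supremum over all pairs of graphs,
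\begin{equation}
\sup\sigma=2+\frac3w .
\end{equation}
For square lattices with dispersal along lattice links, the supremum is $(21+11w)/(3+13w)$.

\section{Conclusion}

We have determined how far population structure can lower the weak-selection threshold of the generalized death-birth process, for averaged payoffs and graphs without self-loops. With undirected dispersal, the optimum is $3(1+w)/(3+w)$. A focal weight thus always worsens the best possible threshold, but by a factor of at most $3/2$. On the square lattice, reweighting the dispersal links alone lowers the large-population threshold from $4(1+w)/(1-w)$ to $12(1+w)/(9-w)$, and no further.

The tipping point of Ref.~\cite{wang23} follows from the balance $v_ia_{ij}=v_ja_{ji}$, and a small violation of this balance can remove it on a large lattice. When the two graphs have different links, the tipping point can be reversed and placed anywhere in $(0,1)$. An arbitrarily small focal weight can then turn unreachable cooperation into a threshold close to 3, but never below 3.

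Some questions remain open. For directed dispersal and $0<w<1$, we have only located the optimum between $3/(3-w)$ and $3(1+w)/(3+w)$. For unweighted dispersal we reached the threshold 2, without showing that it is optimal at any $w$. In addition, all our results take $\delta\to0$ before the population grows or the weights separate, and they make no claim about a fixed selection strength.

\end{document}
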